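# GLOBAL ASYMPTOTICS OF STOCHASTIC APPROXIMATION WITH ANNEALING ON A FIXED DATA STREAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the algorithm $X_{n+1}=X_n+a_n[-\nabla F(X_n)+G(X_n)\xi_n+\sigma\psi_n]$ on a torus, with $a_n\sim A/\log n$, *conditionally on the sampling noise* $\{\xi_n\}$. The $\psi_n$ are Gaussian annealing variables. We assume that $F$ has finitely many critical points, that certain escape costs are not tied, and that $A$ exceeds the critical depth. The data must be geometrically $\psi$-mixing with sub-Gaussian large deviations. This covers independent and ergodic Markov sampling from a finite data set.

For the conditional probability of an open set we find its typical exponent, the exponents of all its positive moments, and its almost sure worst exponent along the run. In dimension at least two we also find the exponent of the conditional mean time to reach the most stable minimum. The answers can differ from the Freidlin–Wentzell values. They solve a variational problem with one constraint for each subset of the transitions made: the data can assist those transitions only as far as the waiting times allow.

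**Key words.** Stochastic approximation, simulated annealing, quenched large deviations, common random numbers, metastability

## 1. Introduction

Consider the recursion

$$X_{n+1}=X_n+a_n\big[-\nabla F(X_n)+G(X_n)\xi_n+\sigma\psi_n\big],\qquad a_n\log n\to A. \tag{1.1}$$

The term $G(X_n)\xi_n$ is the error of a Monte Carlo estimate of the gradient, and the $\psi_n$ are added by the user. Kushner [1] applied the theory of Freidlin and Wentzell [2] to such algorithms with correlated $\xi_n$. He obtained the mean transition times between stable sets as minima over graphs. Azizian, Iutzeler, Malick and Mertikopoulos [3], [4] have developed the corresponding formulas for the long run distribution and the convergence time of stochastic gradient descent.

All of these formulas average over the data. Often, however, there is only one data stream: a recorded simulation, a fixed order of samples, or common random numbers shared by parallel runs. Repeating the experiment then changes only the $\psi_n$, and the probability that one observes is

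$$Z_n=P\{X_n\in O\mid \xi\},\qquad \xi=(\xi_0,\xi_1,\dots).$$

Its mean can be dominated by streams that the user will almost never hold. Nor can one replace the data by their mean, because a stream of length $n$ contains atypical stretches of length comparable to $\log n$, which is the duration of a transition.

We determine the asymptotics of $Z_n$ under (A2.1)–(A2.3) below, for $A$ above the critical depth. The simplest case already shows the effect. Let there be two minima, with transition costs $V_{01}>V_{10}$. Let the sampling error be independent, additive and Gaussian with variance $\gamma^2$, where $\gamma^2+\sigma^2=1$. The averaged probability of a small neighborhood of the less stable minimum is about $n^{-(V_{01}-V_{10})/A}$. For a typical fixed stream it is about $n^{-W/A}$, where

$$W=\begin{cases}V_{01}-V_{10},&\gamma^2V_{01}\le V_{10},\\[2pt] \big(\sqrt{V_{01}}-\gamma\sqrt{V_{10}}\big)^2/\sigma^2,&\gamma^2V_{01}>V_{10}.\end{cases} \tag{1.2}$$

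With more minima, the transitions compete for the available atypical data. The most likely route to a minimum can then pass through that minimum, enter a dead end, and come back.

Several ideas have earlier sources. The role of stretches of logarithmic length goes back to Erdős and Rényi [5]. The change of regime in (1.2) is the freezing of Derrida's random energy model [6], and constraints indexed by subsets occur in the model of Bolthausen and Kistler [7]. Our counting lemma uses the moment method for subgraph counts [8]. The successive removal of shallow minima is in the spirit of Scoppola's renormalization [9]. Conditional large deviations for the empirical measure of a fixed chain with random transitions are in [10]. We know of no earlier conditional version of the metastable asymptotics of [1]–[4].

Section 2 sets up the variational problem, and Section 3 contains three lemmas. The conditional distribution is treated in Section 4 and the conditional mean transition time in Section 5. Section 6 gives examples and limitations.

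## 2. Definitions and Assumptions

**A2.1.** The state space is a flat torus of dimension $r$. The function $F$ is $C^2$ and has finitely many critical points, at least two of which are local minima. The $r\times p$ matrix $G(\cdot)$ is Lipschitz, $\sigma>0$, and $X_0$ is fixed. The $\psi_n$ are independent standard Gaussian vectors, independent of $\xi$.

**A2.2.** The $R^p$-valued sequence $\xi$ is stationary, and $Ee^{\lambda|\xi_0|}<\infty$ for all $\lambda$. There are $C<\infty$ and $\vartheta<1$ such that, for all $j\ge1$,

$$|P(\Xi\cap\Xi')-P(\Xi)P(\Xi')|\le C\vartheta^jP(\Xi)P(\Xi') \tag{2.1}$$

whenever $\Xi$ depends on $\{\xi_i,\ i\le n\}$ and $\Xi'$ on $\{\xi_i,\ i\ge n+j\}$. The linearly interpolated paths $\ell^{-1}\sum_{i<\ell t}\xi_i$ satisfy the large deviation principle in each $C[0,T]$, with speed $\ell$ and good rate function

$$I(\nu)=\int_0^T\Lambda(\dot\nu)\,dt .$$

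Here $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(v)\ge c|v|^2$ for some $c>0$.

Assumption (A2.2) holds for independent, identically distributed, centered sub-Gaussian vectors [11, Theorem 5.1.2]. It also holds for centered functions of a stationary, irreducible, aperiodic finite Markov chain [12]. Any gradient estimate based on a finite data set has the form used in (1.1): take $\xi_n$ to be the centered indicator vector of the sample drawn.

**Costs.** For absolutely continuous paths define

$$J(\phi,\nu)=\frac1{2\sigma^2}\int_0^T|\dot\phi+\nabla F(\phi)-G(\phi)\dot\nu|^2dt,$$

$$U(x,y;h)=\inf\{J(\phi,\nu):\ T>0,\ \phi(0)=x,\ \phi(T)=y,\ I(\nu)\le h\}.$$

Thus $U$ is the cost left to the annealing noise when the data supply at most $h$. The usual averaged cost is $V(x,y)=\inf_{h\ge0}[h+U(x,y;h)]$. Concatenating paths gives

$$U(x,z;h+h')\le U(x,y;h)+U(y,z;h'). \tag{2.2}$$

By using straight segments, we see that $U$ is Lipschitz in $x$ and $y$. Replacing $\nu$ by $\theta\nu$, for $0\le\theta\le1$, gives

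$$\sqrt{U(x,y;h)}\le\sqrt{U(x,y;\theta h)}\le\sqrt{U(x,y;h)}+C(1-\theta)\sqrt h.$$

Hence $U$ is jointly continuous. Also,

$$I(\nu)+J(\phi,\nu)\ge c\int_0^T|\dot\phi+\nabla F(\phi)|^2dt. \tag{2.3}$$

The integral is at least four times any increase of $F$ along $\phi$. So $V>0$ between distinct local minima.

**Depths.** Let there be $m+1$ local minima. We remove them one at a time, starting from the costs $V^m=V$. When $k+1$ minima remain, select the one with the least cost $V^k$ of reaching another remaining minimum, and call it $z_k$. Let $\Gamma_k$ be that least cost. For distinct surviving minima $i,j$, put

$$V^{k-1}(i,j)=\min\{V^k(i,j),\ V^k(i,k)+V^k(k,j)-\Gamma_k\}. \tag{2.4}$$

The last survivor is $z_0$.

**A2.3.** At each stage the minimum to be removed is unique.

It follows that $V^k(i,j)>\Gamma_k$ for $i<k$, and that $\Gamma_1>\dots>\Gamma_m>0$. We call $\Gamma_1$ the *critical depth*. The most stable minimum $z_0$ need not minimize $F$. Label the other critical points $z_{m+1},z_{m+2},\dots$, and give them depth $\Gamma_i=0$.

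**Plans.** A finite sequence of labels is a *reduced word* if between any two occurrences of the same label there is a smaller one. There are finitely many reduced words.

A *plan* $\pi$ ending at $y$ consists of a reduced word $(w_0,\dots,w_{k-1})$ in $\{0,\dots,m\}$, with $w_0=0$, and numbers $h_1,\dots,h_k\ge0$. Its $l$th passage goes from $z_{w_{l-1}}$ to $z_{w_l}$, except that the last passage ends at $y$. Let $U_l(h_l)$ be the value of $U$ for that passage. Put $g_l=\Gamma_{w_l}$ for $l<k$, and $g_k=0$.

For $S=\{l_1<\dots<l_s\}\subset\{1,\dots,k\}$, write $h(S)=\sum_{l\in S}h_l$ and

$$f_0(S)=\sum_{j=1}^{s-1}\ \max_{l_j\le l<l_{j+1}}g_l,\qquad f(S)=f_0(S)+\max_{l_s\le l\le k}g_l .$$

All three vanish on the empty set. Define

$$\begin{aligned}
K(\pi)&=\sum_l[U_l(h_l)+h_l-g_l],&\quad D(\pi)&=\max_S[h(S)-f(S)],\\
Q(\pi)&=K(\pi)-D(\pi),& H(\pi)&=\max_S[h(S)-f_0(S)].
\end{aligned}\tag{2.5}$$

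On the exponential scale, $f(S)$ counts the possible positions of the passages in $S$ before a given observation time. The data needed by the plan are typically available when the *deficit* $D$ is zero. The number $H$ measures how long a run must be to contain those data somewhere.

**Conventions.** We work on ranges of iterations where $a_n/\varepsilon\to1$ uniformly as $\varepsilon\to0$. An example is $[n/4,4n]$ with $\varepsilon=a_n$. When necessary, we continue the gains beyond the range by the value $\varepsilon$. Write

$$e(v)=\exp(v/\varepsilon).$$

One unit of time is $\ell=\lfloor1/\varepsilon\rfloor$ iterations, and $x(t)$ is the linear interpolation of the iterates. A *window* is a time interval of bounded length with integer endpoints. The "past" includes the past data. We write $P_x^\xi$ for the law started at $x$ with the data fixed.

For $i\le m$, let $B_i$ be the component of $\{F<F(z_i)+\rho\}$ containing $z_i$. For $i>m$, let it be the open ball of radius $\rho$ about $z_i$. A *visit* is an integer time at which $x(t)$ lies in some $B_i$.

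In proofs, $\delta$ is an error that can be made arbitrarily small by taking $\rho$ and the other tolerances small. It may change from line to line. The positive constants $c,C$ do not depend on $\varepsilon$, and all estimates are for small $\varepsilon$.

**Decomposition of a path.** Given finitely many successive visits, find the smallest label among them. Call the interval from its first to its last visit a *stay*. Repeat this separately for the visits before and after that interval. The labels of the resulting stays form a reduced word. No stay contains a visit with a smaller label, and there are no visits between successive stays.

## 3. Passages, Waiting Times and Patterns in the Data

**Lemma 1.** *Consider a window $[0,T]$.*

*(a) Let $\Phi$ be a closed set of paths. Put $p=\sup_xP_x^\xi\{x(\cdot)\in\Phi\}$ and $U_\Phi(h)=\inf\{J(\phi,\nu):\phi\in\Phi,\ I(\nu)\le h\}$. If $u<U_\Phi(h)$, then*

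$$P\{p>e(-u)\}\le e(-h).$$

*If $v<\inf_h[h+U_\Phi(h)]$, then $P\{x(\cdot)\in\Phi\mid\text{past}\}\le e(-v)$.*

*(b) Let $I(\nu)+J(\phi,\nu)<\infty$ and $\delta>0$. There is a neighborhood of $\phi(0)$ with the following property. For each open $O'\ni\phi(T)$ there is an event $\Xi$, determined by the data in the window, such that $P(\Xi)\ge e(-I(\nu)-\delta)$ and, on $\Xi$,*

$$P^\xi_x\{x(T)\in O',\ \|x(\cdot)-\phi\|<\delta\}\ge e(-J(\phi,\nu)-\delta)$$

*for all $x$ in the neighborhood. If $\nu=0$, then $P(\Xi)\ge1-e(-c)$.*

*(c) For fixed $\rho$ and $R$, and large $T$, the probability that the window contains no visit is at most $e(-R)$, given any past.*

**Proof.** Let $\nu^\varepsilon$ be the interpolated data path in the window. By (2.1), $E\exp\sum|\xi_i|\le C^{\ell T}$. So, for any $R$, there is an $L$ such that the variation of $\nu^\varepsilon$ exceeds $L$ with probability at most $e(-R)$.

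Take deterministic data with variation at most $L$ and $\nu^\varepsilon\to\nu$ uniformly, where $I(\nu)<\infty$. Let the initial points tend to $x$. If the interpolated sums $\sum a_i\psi_i$ converge uniformly to $w$, then $x(\cdot)$ converges to the solution of

$$\phi(t)=x-\int_0^t\nabla F(\phi)\,ds+\int_0^tG(\phi)\,d\nu+\sigma w(t).$$

Indeed, approximation of $G(\phi(\cdot))$ by step functions shows that $\int G(\phi)d\nu^\varepsilon\to\int G(\phi)d\nu$ uniformly. The discrete Gronwall inequality then applies, because $\sum a_i(1+|\xi_i|)$ is bounded.

The Gaussian sums satisfy the large deviation principle with rate $\frac12\int|\dot w|^2$. By the contraction principle for continuously convergent maps, $x(\cdot)$ satisfies it along every such sequence, with rate $J(\cdot,\nu)$ on paths starting at $x$.

For (a), the set $\{I\le h\}$ is compact. A subsequence argument gives $\eta>0$ such that $p\le e(-u)$ whenever $\nu^\varepsilon$ has variation at most $L$ and is within $\eta$ of that set. Outside this neighborhood $\inf I>h$, which proves the first claim.

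Now use a grid $h=0,\delta,\dots,R$. The first claim gives events $\Xi_h$ with $P(\Xi_h)\le e(-h)$, where $\Xi_0$ is the sure event, such that

$$p\le 1_{\Xi_R}+\sum_{h<R}e\big(-U_\Phi(h+\delta)+\delta\big)1_{\Xi_h}. \tag{3.1}$$

An infinite value of $U_\Phi$ is to be replaced by $R$. Taking expectations and using (2.1) proves the second claim.

For (b), replace $\phi(t)$ by $\phi(t)+(1-t)^+(x-\phi(0))$. This changes $J$ by little when $x$ is near $\phi(0)$. Let $\Xi$ say that $\nu^\varepsilon$ has variation at most $L$ and is within $\eta$ of $\nu$. For large $L$ and small $\eta$, the subsequence argument gives the assertion.

For (c), the integral in (2.3) equals $\int(|\dot\phi|^2+|\nabla F|^2)dt$ up to a bounded term. Each unit interval that starts outside $\bigcup B_i$ contributes at least a fixed positive amount. Now apply (a). Q.E.D.

For $i\le m$, the gradient flow carries $\bar B_i$ into a compact subset of $B_i$ at all times $t\ge1$. By (2.3) and Lemma 1(a),

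$$P\{x(t)\in B_i\text{ for }1\le t\le2\mid\text{past}\}\ge1-e(-c)\quad\text{if }x(0)\in B_i. \tag{3.2}$$

The next lemma concerns the averaged law. It is of classical type [2], [9]. We prove it because the process is neither Markov nor homogeneous in time.

**Lemma 2.** *For each $\delta>0$ and all sufficiently small $\rho$, the following hold given any past.*

*(a) For $k\ge1$, the probability of no visit to $B_0\cup\dots\cup B_{k-1}$ during a time $e(\Gamma_k+\delta)$ is at most $\exp(-e(c))$.*

*(b) Let $1\le k\le m$ and $x(0)\in B_k$, and let $t\le e(\Gamma_k-\delta)$ be an integer. With probability at least $1-e(-c)$, $x(t)\in B_k$ and no smaller label is visited in $[0,t]$.*

*(c) For any initial point, $P\{x(\lceil e(\Gamma_1+\delta)\rceil)\in B_0\}\ge1-e(-c)$.*

**Proof.** *Part 1.* From any point, some minimum can be reached at arbitrarily small cost with $\nu=0$. Follow the flow to the vicinity of a critical point. If it is not a minimum, move to a nearby point below its level, and repeat.

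By compactness and Lemma 1(b), some $B_i$ with $i\le m$ is visited within a bounded time with probability at least $e(-\delta)$. Repeated trials prove (a) for $k>m$. In this case $\delta$ can be arbitrarily small even with $\rho$ fixed.

*Part 2.* A *$k$-step* runs from one visit to $B_0\cup\dots\cup B_k$ to the next. We prove the following by downward induction on $k\le m$. The process starts in $B_i$, and $i\ne j$ are at most $k$.

1. The first $k$-step ends in $B_j$ with probability at most $e(-V^k(i,j)+\delta)$.
2. The set $B_j$ is reached within a bounded number of $k$-steps with probability at least $e(-V^k(i,j)-\delta)$.
3. A $k$-step has mean duration at most $e(\delta)$.

For $k=m$, statement 3 follows from Part 1. For statement 1, we may assume that the step lasts at most $e(\delta)$ and that its visits are at most $T$ apart. The exceptions are negligible by Part 1 and Lemma 1(c). The path decomposition gives boundedly many passages, with at most $e(\delta)$ choices for their windows. Apply Lemma 1(a) to each and use the triangle inequality for $V$.

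For statement 2, let one unit elapse and then use Lemma 1(b) with a nearly optimal pair $(\phi,\nu)$. By (2.1) and (3.2), the conditional probability of $\{x(1)\in B_i\}\cap\Xi$ is at least $P(\Xi)/2$.

Assume the statements for $k$. By statement 2, the mean number of $k$-steps needed to go from $B_k$ to a smaller label is at most $e(\Gamma_k+\delta)$. By statement 3, the mean time has a bound of the same form. By statement 1, the first smaller label is $j$ with probability at most $e(\Gamma_k-V^k(k,j)+\delta)$. Since $V^k(i,k)\ge\Gamma_k$, statements 1 and 3 follow for $k-1$.

To get statement 2, make trials from $B_k$, each consisting of a fixed number of $k$-steps, until one meets a smaller label. A trial does so with probability at most $e(-\Gamma_k+\delta)$. It meets $B_j$ with probability at least $e(-V^k(k,j)-\delta)$. The last trial therefore meets $B_j$ with probability at least the ratio of the second bound to the first. This gives the second alternative in (2.4), and the first is immediate.

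*Part 3.* From any point, the mean time to reach a label smaller than $k$ is now at most $\sum_{l\ge k}e(\Gamma_l+\delta)$. Markov's inequality and repeated trials give (a).

In (b), statement 1 shows that a visit to a smaller label has probability at most $e(-c)$. Suppose that the last minimum visited by time $t$ has label $l>k$. By (a), apart from a negligible event, the last visit to a label $i<l$ occurred within time $e(\Gamma_l+\delta)$ of $t$. The next $l$-step then ended in $B_l$. Summing over the time of that visit bounds the probability by

$$\max_{i<l}e(\Gamma_l-V^l(i,l)+\delta)\le e(-c),$$

where we used (A2.3).

So, with probability at least $1-e(-c)$, the last minimum visited is $z_k$. By Part 1 this visit is within time $e(\delta')$ of $t$, for arbitrarily small $\delta'$. By (3.2) and a union bound, it is at $t$ itself with probability at least $1-e(-c)$. The same argument with $k=0$ proves (c). Q.E.D.

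We next count patterns in the data. Place $k$ windows of given lengths in order before time $0$. Let $u_l$ be the wait from the end of window $l$ to the start of the next window, or to time $0$ if $l=k$. A *placement* is a choice of

$$u_l\in\mathcal U_l\subset\{0,\dots,\lfloor e(g_l)\rfloor\},\qquad l=1,\dots,k.$$

Attach to window $l$ a data event $\Xi_l$, which moves with the window and satisfies $P(\Xi_l)\le e(-h_l)$. Let $N$ be the number of placements in which all the events occur. Here $g_l,h_l\ge0$ are arbitrary and may depend on $\varepsilon$. Define $D$ by (2.5), and put

$$M=e\Big(D+\sum_l(g_l-h_l)\Big).$$

As functions of each $h_l$, $D$ is nondecreasing and $M$ is nonincreasing.

**Lemma 3.** *(a) $P\{N>0\}\le Ce(-D)$, and $EN^q\le C_qe(-D)M^q$ for every $q>0$.*

*For the remaining parts, let $P(\Xi_l)=e(-h_l)$. Suppose that $g_l\ge c$ and that $\mathcal U_l$ consists of the integers in $[e(g_l)/2,e(g_l)]$. We also allow the exception $g_k=0$, $\mathcal U_k=\{0\}$. Let $0\le N'\le N$, with $E(N-N')\le e(-c)EN$. Then, for some $c'>0$:*

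*(b) $P\{N'\ge c'M\}\ge c'e(-D)$.*

*(c) Suppose that $h(S)\le f(S)-c$ for all nonempty $S\subset\{l:g_l>0\}$. If $g_k=0$, suppose also that $P(\Xi_k)\ge1-e(-c)$. Then $N'\ge c'e(\sum(g_l-h_l))$ with probability at least $1-e(-c')$.*

**Proof.** The windows indexed by $S$ have at most $Ce(f(S))$ joint positions. Given these positions, there are at most

$$Ce\Big(\sum g_l-f(S)\Big) \tag{3.3}$$

placements. Indeed, the sum of the waits between two successive fixed windows is known, so the wait with the largest range is determined by the others. The same holds between the last fixed window and time $0$.

By (2.1), the probability of events on boundedly many disjoint windows is at most $C$ times the product of their probabilities. Hence $P\{N>0\}\le Ce(f(S)-h(S))$ for every $S$.

For integer $q$, expand $N^q$ as a sum over $q$ placements. Keep only the events whose windows overlap no window of an earlier placement. The first placement contributes at most $Ce(\sum(g_l-h_l))=Ce(-D)M$.

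In a later placement, let $S$ index the overlapping windows. They have boundedly many positions. By (3.3), this placement contributes at most

$$C\sum_Se\Big(\sum(g_l-h_l)+h(S)-f(S)\Big)\le CM. \tag{3.4}$$

This proves (a) for integers. Hölder's inequality on $\{N>0\}$ gives the other values of $q$.

In (b), (2.1) gives $EN'\ge ce(-D)M$. By (a), the event $\{N'<c'M\}$ contributes at most half of this lower bound if $c'$ is small. Apply the Cauchy–Schwarz inequality on its complement, and use (a) with $q=2$.

In (c), if $g_k=0$, first omit the requirement $\Xi_k$. This changes $N$ with probability at most $e(-c)$. Consider two placements. If all their windows are at least one unit apart, their joint probability factors up to a relative error $e(-c)$, by (2.1). The remaining pairs are bounded as in (3.4), with $S$ nonempty, and contribute at most $e(-c)(EN)^2$.

Thus $\operatorname{var}N\le e(-c)(EN)^2$. Apply Chebyshev's inequality to $N$ and Markov's inequality to $N-N'$. Q.E.D.

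The proof is unchanged if the direction of time is reversed.

## 4. Asymptotic Properties of the Conditional Distribution

**Theorem 1.** *Assume (A2.1)–(A2.3), and let $a_n\log n\to A\in(\Gamma_1,\infty)$. Let $O$ be a nonempty open set, and put $Z_n=P\{X_n\in O\mid\xi\}$. All infima below are over plans ending in $O$.*

*(a) Put $W=\inf\{K(\pi):D(\pi)=0\}$. For each $\delta>0$ there is $c>0$ such that, for large $n$,*

$$P\{|a_n\log Z_n+W|>\delta\}\le n^{-c}.$$

*In particular, for almost every stream, $-a_n\log Z_n\to W$ along a set of integers of density one.*

*(b) For every real $q>0$,*

$$\lim_n\,-a_n\log EZ_n^q=\inf\,[D(\pi)+qQ(\pi)].$$

*(c) For almost every stream,*

$$\liminf_n\,-a_n\log Z_n=\inf\{Q(\pi):H(\pi)\le A\}.$$

**Remark.** At $q=1$ the deficit cancels, and (b) gives the averaged exponent $\inf K$. For integer $q$, $EZ_n^q$ is the probability that $q$ runs with common data and independent annealing noise all lie in $O$.

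**Proof.** Put the observation at time $0$ and write $Z=Z_n$. With $\varepsilon\sim a_n$ we have $n=e(A+o(1))$. A time $e(\Gamma_1+\delta)$ therefore occupies $o(n)$ iterations, and Section 3 applies. By continuity, the infima over $O$ and $\bar O$ agree.

*Part 1. An upper bound by pattern counts.* Fix a large $R$. By Lemmas 1(c) and 2(a), we can choose $T$ so that the following hold outside an event of averaged probability $e(-R)$:

- There is a visit to $B_0$ in $[-e(\Gamma_1+\delta),0]$.
- Successive visits in that interval are at most $T$ apart, and the last is within $T$ of time $0$.
- Every subinterval without a visit to a label smaller than $i$ has length at most $e(\Gamma_i+\delta)$.

Decompose the path from its last visit to $B_0$. We obtain a reduced word beginning with $0$. Its stays last at most $e(g_l+\delta)$ and are joined by passages of length at most $T$. The final passage ends in $O$, and may have length zero.

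Given $\xi$, the process is Markov. Bound the conditional probability of each stay by one, and that of each passage by (3.1). Then sum over the words, the window lengths and the placements.

The top level of the grid in (3.1) can be taken so high that its event occurs somewhere in the interval with probability at most $e(-R)$. Using the continuity of $U$, we obtain

$$Z\le Z^0+\sum_\pi Y_\pi,\qquad Y_\pi=e\Big(\delta-\sum U_l(h_l)\Big)N_\pi. \tag{4.1}$$

Here $0\le Z^0\le2$ and $EZ^0\le2e(-R)$. The number of terms does not depend on $\varepsilon$, and each $N_\pi$ is a count of the kind in Lemma 3.

The words may still contain labels $i>m$. Such a label has $g_l=0$, so $f(S)$ and $f_0(S)$ depend on the pair $\{l,l+1\}$ only through whether $S$ meets it. Delete the label and merge the two passages, giving the new passage the value $h_l+h_{l+1}$. This preserves $D$ and $H$. By (2.2), it does not increase $K$ or $Q$. After all such deletions the word is still reduced, so we may associate a plan with every term.

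Lemma 3(a) now gives

$$P\{Y_\pi>0\}\le e(-D+\delta),\qquad EY_\pi^q\le e(-D-qQ+(1+q)\delta). \tag{4.2}$$

Markov's inequality with large $q$ also gives

$$P\{Y_\pi>e(-Q+3\delta)\}\le e(-R). \tag{4.3}$$

*Part 2. The three upper bounds.* The upper bound on $EZ^q$ follows from (4.1) and (4.2) by taking $R$ large.

For (a), fix $\kappa>0$ and take $\delta$ much smaller. With probability at least $1-e(-c)$, all terms with $D>\kappa$ vanish, and the others are at most $e(-Q+3\delta)$. The constraint $D\le\kappa$ bounds every $h_l$. Compactness therefore gives

$$\inf\{Q:D\le\kappa\}\to W\qquad(\kappa\downarrow0).$$

For (c), use $\varepsilon=a_{2^j}$ for all $n\in[2^j,2^{j+1})$. Suppose that $H(\pi)>A+\kappa$, and let $S$ attain the maximum defining $H$. The probability that the pattern indexed by $S$ occurs anywhere in the first $2^{j+1}$ samples is at most

$$C2^je(f_0(S)-h(S)+\delta)\le e(-\kappa/2).$$

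Outside this event, $Y_\pi=0$ for every $n$ in the block.

For the other terms, sum (4.3) over the block. Treat $Z^0$ in the same way, using $P\{Z^0>e(-R/2)\}\le2e(-R/2)$. For large $R$, all the exceptional probabilities are summable in $j$. Apply the Borel–Cantelli lemma, and let $\kappa\downarrow0$ using compactness. The lower limit in (c) is thus at least the stated infimum.

*Part 3. A lower bound by pattern counts.* Fix a plan ending in $O$. For each passage choose $(\phi_l,\nu_l)$ with $I(\nu_l)\le h_l$ and $J(\phi_l,\nu_l)\le U_l(h_l)+\delta$. By resting at the initial minimum, make its duration a positive integer. Let $T$ bound these durations.

Take $\rho$ small. Let $\Xi_l$ be the event from Lemma 1(b), with target $B_{w_l}$ for $l<k$ and target $O$ for $l=k$. For $l<k$ allow waits in $[e(g_l-\delta)/2,e(g_l-\delta)]$, and put $u_k=0$.

Say that a trajectory *realizes* a placement if all of the following hold:

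- It is in $B_0$ at the start of the first window.
- It ends each window in the target.
- For $l<k$, it ends wait $l$ in $B_{w_l}$, without visiting a smaller label during that wait.

We claim that a trajectory realizes only boundedly many placements. The windows contain at most $b=k(T+1)$ integer times, and the waits contain no visit to $B_0$. So the first window starts at one of the last $b$ visits to $B_0$.

Now determine the endpoints of the waits in increasing order of their labels. Consider a wait with label $i$. It lies in an already determined interval, bounded by the nearest waits with smaller labels, or by the start of the first window and time $0$. Since the word is reduced, all other waits in this interval have labels larger than $i$. They contain no visit to $B_i$.

Our wait therefore starts at one of the first $b+1$ visits to $B_i$ in the interval, and ends at one of the last $b+1$. This proves the claim.

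For a placement $u$ and fixed data, define a modified process. In each window it is conditioned to end in the target, and elsewhere it evolves as usual. Let $s_u$ be its conditional probability of realizing $u$, and put

$$N'=\sum_us_u\,1\{\text{all }\Xi_l\text{ occur in }u\}.$$

Lemma 1(b), the conditional Markov property and the claim give

$$Z\ge c\,e\Big(-\sum U_l(h_l)-\delta\Big)N'. \tag{4.4}$$

At the end of a window, the modified process has used no later data. By Lemma 2(b), each wait fails with probability at most $e(-c)$, given the past. Lemma 2(c) gives the same bound for the initial requirement. By (2.1), imposing the later data events multiplies these bounds by at most $C$ times their probabilities. Hence

$$E(N-N')\le e(-c)EN.$$

Lemma 3(b) now applies. The actual exponents $-\varepsilon\log P(\Xi_l)$ are at most $h_l+\delta$, so the monotonicity of $D$ and $M$ yields

$$P\{Z\ge e(-Q(\pi)-\delta)\}\ge e(-D(\pi)-\delta). \tag{4.5}$$

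*Part 4. The three lower bounds.* Inequality (4.5) completes (b).

For (a), take a plan with $D=0$. Then $h_k=0$. Replace $h$ by $\theta h$, with $\theta<1$ close to one. This changes $K$ by little and makes all constraints with nonempty $S\subset\{1,\dots,k-1\}$ strict. For small $\delta$, Lemma 3(c) and (4.4) give $Z\ge e(-K-\delta)$ with probability at least $1-e(-c)$.

This proves the probability bound in (a). Markov's inequality and the Borel–Cantelli lemma, applied to the fraction of exceptional $n$ in each dyadic block, give the density statement.

For (c), take a plan with $H\le A$. Scaling $h$ again, we may assume $H<A$. Observe the process at iterations $2^j+t\ell$ in the $j$th dyadic block. Their number is $e(A')$, where $A'\to A$. Let $N_t,N_t'$ be the corresponding counts. Let $D,M$ refer to the actual exponents used in Part 3.

The sum $\sum_tN_t$ is itself a pattern count, with $g_k=A'$. Since $A'>\Gamma_1$, its function $f$ equals $f_0+A'$ on nonempty sets. Its deficit is therefore zero when $\delta$ is small. Lemma 3(a) gives

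$$E\Big(\sum_tN_t\Big)^2\le C\,[e(A'-D)M]^2.$$

Let $L_j$ be the number of $t$ with $N_t'\ge c'M$. By Lemma 3(b), $EL_j\ge c'e(A'-D)$. Also $L_j\le\sum_tN_t/(c'M)$. Consequently

$$P\{L_j>0\}\ge (EL_j)^2/EL_j^2\ge c.$$

By (2.1) and Lemma 2, these estimates also hold given the data before iteration $2^{j-1}$. The event $\{L_j>0\}$ depends only on the data before iteration $2^{j+1}$. The conditional Borel–Cantelli lemma, applied along even $j$, shows that it occurs infinitely often almost surely.

Whenever it occurs, (4.4) gives $Z_n\ge e(-Q-\delta)$ for some $n$ in the block. Q.E.D.

## 5. The Conditional Mean Transition Time

Restart (1.1) at iteration $n$ from a minimum $z_i$, $1\le i\le m$. Let $\tau_n$ be the number of iterations needed to enter a given small ball about $z_0$. The initial time is now fixed, so the waits *before* a passage determine which data it can use.

Consider reduced words $(w_0,\dots,w_k)$ in $\{1,\dots,m\}$, with $w_0=i$ and $k\ge0$. Put $U_l(h)=U(z_{w_{l-1}},z_{w_l};h)$. For $S=\{l_1<\dots<l_s\}$, set $l_0=0$ and

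$$\hat f(S)=\sum_{j=1}^s\ \max_{l_{j-1}\le l<l_j}\Gamma_{w_l}.$$

Maximizing over these words and over $h_l\ge0$, define

$$\Theta_i=\max\Big\{\sum_{l=0}^k\Gamma_{w_l}-\sum_{l=1}^k[U_l(h_l)+h_l]\ :\ h(S)\le\hat f(S)\text{ for all }S\Big\}.$$

Let $\bar\Theta_i$ be the same maximum without the constraints on $h(S)$.

**Theorem 2.** *Assume (A2.1)–(A2.3), $r\ge2$, and $a_n\log n\to A\in(\Gamma_1,\infty)$. For each $\delta>0$ and each sufficiently small target ball, there is $c>0$ such that, for large $n$,*

$$P\{|a_n\log E[\tau_n\mid\xi]-\Theta_i|>\delta\}\le n^{-c},\qquad |a_n\log E\tau_n-\bar\Theta_i|\le\delta.$$

**Proof.** *Part 1. Upper bounds.* Choose $B_0$ inside the target. Since $A>\Gamma_1$, Lemma 2(a) on successive dyadic blocks gives $P\{\tau_n>2^jn\}\le\exp(-(2^jn)^c)$. Thus times beyond the first block contribute negligibly to the mean. Within that block, the exceptional paths of Part 1 of Theorem 1 also contribute negligibly when $R$ is large. By Markov's inequality, the same is true of the conditional mean, outside an event of probability $e(-c)$.

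On the other paths, $\tau_n$ is at most $\ell T$ times the number of visits that precede the first visit to $B_0$. For each such visit, at time $t$, decompose the path on $[0,t]$. Its word starts with $i$ and does not contain $0$.

Summing over the length of the last stay gives a factor $e(\Gamma_{w_k}+\delta)$. Therefore (4.1) holds for the conditional mean, up to negligible errors, with terms

$$e\Big(\Gamma_{w_k}-\sum U_l(h_l)+\delta\Big)N_\pi.$$

The counts are now anchored at the initial time, so $\hat f$ replaces $f$.

Interior labels larger than $m$ are merged as before. Terminal ones are dropped, which neither lowers the objective nor raises the deficit. The time reversed Lemma 3(a), used as in Part 2 of Theorem 1, gives the conditional upper bound. Its case $q=1$ gives the averaged upper bound.

*Part 2. Lower bounds.* Fix a maximizing word and values $h_l$, and choose nearly optimal passages. Since $r\ge2$, each path has an image of measure zero. A small translation, followed by a correction at the endpoints, makes it miss $z_0$ at arbitrarily small extra cost.

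Choose $B_0$ disjoint from narrow tubes around these paths, and require the target to lie in $B_0$. In the construction of Part 3 of Theorem 1, condition each passage to remain in its tube.

We also require the waits to avoid $B_0$ at every iteration. By (3.2), an iterate in $B_0$ is followed, with probability at least $1/2$, by a visit to $B_0$ within two units. So Lemma 2(b) remains valid with this added requirement.

Let the wait at $z_{w_l}$ range over $[e(\Gamma_{w_l}-\delta)/2,e(\Gamma_{w_l}-\delta)]$, for $0\le l\le k$. For each terminal time $t$, a trajectory realizes boundedly many placements, by the earlier argument. Each realization implies $\tau_n>t\ell$. Summing over $t$ gives

$$E[\tau_n\mid\xi]\ge c\,e\Big(\Gamma_{w_k}-\sum U_l(h_l)-\delta\Big)N',$$

where the weights in $N'$ are averaged over the length of the final wait. As before, $E(N-N')\le e(-c)EN$.

Taking expectations gives the averaged lower bound. For the conditional bound, scale $h$ to make the constraints strict and apply the time reversed Lemma 3(c). Q.E.D.

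## 6. Examples and Comments

**Two minima.** Here $\Gamma_1=V_{10}$, and the only words are $0$ and $01$. As $O$ shrinks to $z_1$, Theorem 1(a) gives

$$W=\min_{0\le h\le V_{10}}[h+U(z_0,z_1;h)]-V_{10}.$$

The conditional and averaged exponents agree exactly when some unconstrained minimizer satisfies $h\le V_{10}$.

**Gaussian sampling error.** Let $G=\gamma\,\mathrm{Id}$, let the $\xi_n$ be independent standard Gaussian vectors, and let $\gamma^2+\sigma^2=1$. Minimization over $\nu$ is projection onto a ball in $L^2$. It gives

$$U(x,y;h)=\sigma^{-2}\Big[\big(\sqrt{V(x,y)}-\gamma\sqrt h\big)^+\Big]^2,$$

where $V=\inf\frac12\int|\dot\phi+\nabla F|^2dt$. The unconstrained minimizer of $h+U$ is $h=\gamma^2V$. This proves (1.2).

The plan $01$ with $h_1=V_{01}/\gamma^2$ and $h_2=0$ has $Q=0$. By Theorem 1(b), the exponent for the event that $q$ runs with common data all lie near $z_1$ is at most $V_{01}/\gamma^2-V_{10}$, however large $q$ is. With independent data it grows linearly in $q$.

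**Three minima.** In the Gaussian model take $\gamma=0.8$, $\sigma=0.6$, and $F(x)=F_1(x_1)+1-\cos x_2$. Let the minima lie in the order $z_0,z_2,z_1$, with a very high barrier closing the circle. Then $V$ is twice the total climb along the connecting arc. Choose

$$V_{02}=10,\qquad V_{20}=1,\qquad V_{21}=4,\qquad V_{12}=6.$$

The depths are $\Gamma_1=6$ and $\Gamma_2=1$.

The averaged exponent at $z_2$ is $9$, attained by the direct word $02$. Under the constraint $D=0$, the values are as follows.

| Word | Optimal $h$ between minima | Value of $K$ |
|---|---|---|
| $02$ | $1$ | $15.50$ |
| $012$ | $(6,1)$ | $16.38$ |
| $0212$ | $(5,2,1)$ | $14.89$ |

The remaining words $0$, $01$ and $021$ give more than $23$. The optimal plan therefore passes through $z_2$, waits in the dead end $z_1$, and returns. The long wait lets it use a much rarer stretch of data for the initial climb.

For the transition from $z_2$ to $z_0$, the word $21$ gives $\bar\Theta_2=1+6-4=3$. With the constraint $h_1\le1$ it gives $\Theta_2=1+6-(4+1)=2$. Thus $E\tau_n$ is about $n^{3/A}$, while the mean on a typical fixed stream is about $n^{2/A}$.

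**Constant gains.** The proofs of Theorem 1(a) and (b) use only the last $e(\Gamma_1+\delta)$ units of time. Their probability and moment estimates therefore hold for $a_n\equiv\varepsilon\to0$, at any $n\ge e^{A/\varepsilon}$ with $A>\Gamma_1$. The error bound $n^{-c}$ becomes $e^{-c/\varepsilon}$.

**Limitations.** We have not treated $A\le\Gamma_1$, state dependent annealing noise, or continua of critical points. Ties, such as those forced by a symmetry exchanging minima, are excluded by (A2.3). That assumption is used in Lemma 2(b) and (c) to identify which minimum is occupied when a useful stretch of data arrives.
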